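# Classical links and partial measurements for small quantum computers: two oracle separations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small quantum computer can assist a large classical one in three ways of increasing generality. It can be run and measured completely, many times over. It can be measured in part while its other qubits stay coherent. Or many such devices can be joined by classical links. We prove that, relative to classical oracles, no fixed polynomial increase in the size of the device makes up for either step. Let $\lambda$ be large. For an absolute constant $c>0$, some $k=\mathrm{poly}(\lambda)$ and every $K$ with $k\le K\le 2^{c\lambda}$, we give two promise problems with $k$-bit queries. The first is solved in time $K\,\mathrm{poly}(\lambda)$ by $K$ devices of $k$ qubits that never share entanglement. One device of $cK\lambda$ qubits needs $2^{c\lambda}$ queries for it, even with arbitrary intermediate measurements. The second is solved in time $K\,\mathrm{poly}(\lambda)$ by one $k$-qubit device with partial measurements. A device of $cK\lambda$ qubits that is only measured completely needs $2^{c\lambda}$ queries for it, however often it is restarted. Both lower bounds allow unlimited classical memory and computation, and both qubit thresholds are optimal up to a factor $\mathrm{poly}(\lambda)$.

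## 1 Introduction

Qubits are scarce and classical memory is cheap. Hybrid algorithms exploit this by letting a classical computer break a problem into pieces that fit on a small quantum device. The pieces may be subtrees of a search tree [1, 2] or fragments of a larger circuit [3].

To describe such schemes in general, Rennela, Brand, Laarman and Dunjko introduced *QuNets* [2, Section 5.2]. In a non-adaptive QuNet, every use of the device ends with a measurement of all its qubits. In an adaptive QuNet, the controller may measure some qubits and act on the others according to the result. They asked what it costs to turn the second kind into the first without adding qubits. They also raised the question of what can be done with many small devices that communicate only classically.

Several non-adaptive devices can only save time, since their runs can be carried out one after another on a single device. One might expect the same of adaptive devices, because classical links create no entanglement. One might also expect that a moderate number of extra qubits, together with restarts, can replace partial measurements. We show that both expectations fail in the oracle setting.

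Our results are the following. They concern promise problems on classical oracles that may be queried in superposition, and they hold for $k=\mathrm{poly}(\lambda)$ and $k\le K\le 2^{c\lambda}$.

* **Classical links.** A network of $K$ devices with $k$ qubits each efficiently solves a problem on which every adaptive QuNet with $cK\lambda$ qubits needs $2^{c\lambda}$ queries (Theorem 4.1).
* **Partial measurements.** An adaptive QuNet with $k$ qubits efficiently solves a problem on which every non-adaptive QuNet with $cK\lambda$ qubits needs $2^{c\lambda}$ queries (Theorem 4.3).
* **A method.** We turn long interactive tests into query problems with short queries, in a way that preserves the amount of quantum memory (Proposition 3.3). This gives lower bounds in which classical memory is free.

For example, fix any $\epsilon>0$ and $d$. Polynomially many classically linked $n^{\epsilon}$-qubit devices solve in polynomial time an oracle problem that costs one $n^d$-qubit device $2^{n^{\Omega(1)}}$ queries. The same gap separates an adaptive $n^\epsilon$-qubit device from a non-adaptive $n^d$-qubit one.

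Classical communication is known to reduce the sampling overhead of circuit knitting [4], but that is a comparison within one simulation method. Interactive tests of quantum memory are also known [5]. There a verifier forces the device to wait for a challenge, whereas an oracle can be queried coherently and repeatedly. Recent query lower bounds for problems with short outputs count classical and quantum memory together, and Hao, Huang and Liu list telling the two apart as an open direction [6].

Intermediate measurements can be removed with a linear increase in space, at a time cost exponential in the space [7]. They can be removed efficiently if they only dephase the qubits [8]. The closest result to Theorem 4.3 is due to Zhandry [9], who uses a unitary oracle to show that removing resets must greatly increase space or time. His bound concerns one unitary circuit. A non-adaptive QuNet can also empty its register as often as it likes and keep every outcome, so a further argument is needed. Analogous questions for depth in place of width are studied in [10].

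Our constructions use one-shot signatures. These were defined, together with the idea of chaining keys, by Amos, Georgiou, Kiayias and Zhandry [11], and proved to exist relative to a classical oracle by Shmueli and Zhandry [12, 13]. The proofs build on compressed oracles [14, 15] and on the measure-and-reprogram technique [16].

Section 2 defines the models and collects the tools. Section 3 introduces the class of problems we use. Section 4 proves the two separations, and Section 5 discusses their scope. The more technical proofs are in the appendices.

## 2 Background

### 2.1 QuNets

An oracle is a function $\mathcal O$ on bit strings, accessed through $|x,y\rangle\mapsto|x,y\oplus\mathcal O(x)\rangle$. In each of the following models, a classical controller chooses every operation from the outcomes seen so far. It may also query the oracle on classical strings.

* A **non-adaptive QuNet** with $m$ qubits performs a sequence of *runs*. A run starts from $|0^m\rangle$, applies unitaries and queries, and measures all $m$ qubits.
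* An **adaptive QuNet** with $m$ qubits has one $m$-qubit register. Between queries it applies arbitrary quantum instruments to it, such as unitaries, partial measurements and resets.
* A **$(K,k)$-network** has $K$ such registers of $k$ qubits. No operation acts on more than one of them.

In the lower bounds we charge only for queries, quantum or classical. We fix the controller's coins and carry out its classical queries on extra qubits. A QuNet becomes a *unitary algorithm*, on a larger space, when each outcome is written to a new register that afterwards serves only as a control.

### 2.2 One-shot signatures

**Theorem 2.1** (Shmueli and Zhandry [13, Theorem 1]). *For every large $\lambda$ there is a distribution over classical oracles $O$ on $\mathrm{poly}(\lambda)$-bit strings, with three polynomial-time oracle algorithms. The quantum algorithm* Gen *outputs a classical public key $pk$ and a quantum secret key. The quantum algorithm* Sign *uses the secret key to produce a classical signature on a message in $\{0,1\}^\lambda$. The deterministic classical algorithm* Ver *tests whether a signature on a message is valid under $pk$. Moreover:*

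1. *For each message, the honest signature is valid except with probability $2^{-\lambda}$ over $O$ and the measurements.*
2. *An algorithm that makes $T$ queries, and is otherwise unrestricted, outputs a* forgery *with probability at most $\mathrm{poly}(T,\lambda)/2^\lambda$. A forgery is a public key with valid signatures on two different messages.*

The usual definition asks only for a vanishing error in item 1. To get $2^{-\lambda}$, take $\lambda$ independent copies of the scheme and require more than half of the signatures to be valid. A forgery then contains a forgery for one of the copies. We call an independent sample of $O$ an *instance*.

### 2.3 Conventions and a standard lemma

Throughout, $N=2^\lambda$ and $q=\lceil2^{c\lambda}\rceil$. The polynomial $k(\lambda)$ bounds the length of all query registers and the size of each device in our upper bounds. We assume $k\le K\le q$.

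A quantity is *negligible* if it is at most $q^{O(1)}2^{-\Omega(\lambda)}$. All implied constants are independent of $c$ and $K$. We choose $c$ last, small enough that every negligible quantity below is $2^{-\Omega(\lambda)}$.

Suppose an oracle is built from fixed data and independent *blocks* $\mathcal O_\iota$, and that the answer at each address depends on at most one block. Write $\mathcal O^\iota$ for the oracle with block $\iota$ resampled, and $\mathbb E_\iota$ for the average over that block.

**Lemma 2.2.**

*(a) Let $f(\mathcal O)$ be a sum of vector-valued functions that each depend on at most $d$ blocks, such as the state after $d$ queries. Then $\sum_\iota\mathbb E\|f-\mathbb E_\iota f\|^2\le d\,\mathbb E\|f\|^2$.*

*(b) Let $G_\iota$ be oracle-dependent projectors whose ranges lie in fixed, mutually orthogonal subspaces. Suppose that for each $\iota$ and each fixing of the other blocks, every unitary algorithm with at most $d$ queries and any fixed initial state passes $G_\iota$ with probability at most $\varepsilon$. Then, for every fixed $\mathcal O$, the final state $\psi$ of any such algorithm satisfies*
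$$\sum_\iota\mathbb E\,\|G_\iota(\mathcal O^\iota)\,\psi(\mathcal O^\iota)\|^2\le(2d+1)^2\varepsilon .$$

*Proof.* (a) Each component of the orthogonal (Efron–Stein) decomposition of $f$ involves at most $d$ blocks. The sum counts it once for each of them.

(b) We argue as in [16]. Let $\psi_t$ be the state before query $t$ under $\mathcal O$, and let $P_\iota$ project onto the addresses of block $\iota$. Switching the queries one at a time gives
$$\psi(\mathcal O^\iota)=\psi(\mathcal O)+\sum_t U_{>t}(\mathcal O^\iota)\,(\mathcal O^\iota-\mathcal O)P_\iota\psi_t ,$$
where $U_{>t}$ is the rest of the algorithm. Before applying $G_\iota$, we may project the first term onto the $\iota$-th fixed subspace. Each of the $2d+1$ terms is then the result of an algorithm started on a vector that does not depend on the new block. For each term, the squared norms of these vectors sum over $\iota$ to at most 1. The triangle inequality gives the claim. ∎

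By (b), an algorithm with $q^{O(1)}$ queries to any number of instances forges in one of them with negligible probability.

## 3 Ticket problems

We want the oracle to act as the referee of a long interactive test, although it has no memory and reads only short queries. It does so by handing out tickets that certify the progress made so far.

### 3.1 Definition

**Definition 3.1.** A *ticket problem* of length $L=O(K)$ has a family of signature instances, a finite set $\mathcal X$ of *records*, and a hidden uniformly random function $R:\mathcal X\to\{0,1\}^\lambda$. Each record has a *level* in $\{1,\dots,L+1\}$. Among its fields are two $\lambda$-bit strings, its *link* and its *pointer*.

A *ticket* is a pair $(x,\theta)$ of a record and a *tag*. It is *valid* if $\theta=R(x)$. A *request* consists of a target record and at most two tickets. A rule, which may call Ver but does not depend on $R$, declares some requests *admissible*. These must have the following form.

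* If the target has level 1, there are no tickets.
* If it has level $j>1$, the first ticket has level $j-1$, and its tag is the link of the target.
* A second ticket has level below $j-1$, and its tag is the pointer of the first ticket's record.

A request is *granted* if it is admissible and its tickets are valid. It is *winning* if, in addition, its target has level $L+1$.

The oracle consists of the signature instances, the *issuer* and the *output oracle*. On a granted request with target $x$, the issuer returns $R(x)$. On a winning request, the output oracle returns a hidden bit $b$. Both return zero otherwise. The task is to find $b$.

In both of our problems an honest algorithm produces a winning request except with probability $(L+1)/N$. Indeed, every message it signs is the tag of a record on a new level, and so is independent of the key and the instance. The promise is that this algorithm succeeds with probability at least $2/3$ on the given oracle. By Markov's inequality, this excludes a negligible fraction of the oracles.

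For the lower bounds, let $p_t$ be the probability that query $t$, if measured, is a winning request when $b=0$. By the hybrid argument [17], the advantage in finding $b$ is $O(\sum_t\sqrt{p_t})$. Stopping at a query and measuring it is allowed in both kinds of QuNet. *It therefore suffices to show that a QuNet without the output oracle produces a winning request with negligible probability.* From now on we omit the output oracle.

### 3.2 From tickets to interaction

A *database* is a partial function from records to tags, viewed as a set of tickets. It is *good* if it is injective and each of its records is the target of an admissible request whose tickets are in the database.

A *chain* is a sequence $(x_1,\theta_1),\dots,(x_j,\theta_j)$ in which $x_i$ has level $i$ and $x_{i+1}$ has link $\theta_i$. In a good database, every ticket is the end of a unique chain. A chain of length $L$ is *accepted* if it lies in some good database. Acceptance does not depend on $R$.

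**Lemma 3.2.** *For an algorithm with $q^{O(1)}$ queries, the issuer can be simulated perfectly with $q^{O(1)}$ signature queries, by a simulator that finally measures a database $D$. Suppose the algorithm outputs one or two tickets. For every event $E$ determined by its measured registers and the signature instances,*
$$\Pr[E,\ \text{tickets valid}]^{1/2}\le\Pr[E,\ D\text{ is good and contains the tickets}]^{1/2}+\text{negligible}.$$

An issuer query can be implemented exactly by five queries to $R$: compute the true tags of the two tickets, answer the request, and uncompute. At the times of these queries, $O(k)$ scratch qubits are in use. We write a query to $R$ as $U_R=\sum_xP_xS_{R(x)}$, where $P_x$ projects onto address $x$ and $S_u$ adds $u$ to the answer register. A blank address, on which $U_R$ does nothing, is allowed.

Fix a unitary algorithm of this form with initial state $\psi_0$. Take times $\tau_1<\dots<\tau_L$ among its queries to $R$, and a chain $\gamma$ of length $L$. Put
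$$H_j=P_{x_j}\big(S_{\theta_j}-S_{R(x_j)}\big).$$
Let $W_{\tau,\gamma}$ be the product of the algorithm's operations, with two changes. Query $\tau_j$ is replaced by $H_j$, and every other query $t$ is replaced by $U_R+\sum_{j:\tau_j<t}H_j$. The latter is a query to $R$ with the values at those $x_j$ changed to $\theta_j$. For a projector $\Pi$, define
$$\omega_\tau=\mathbb E\sum_{x_1,\dots,x_L}\mathbf 1[\gamma\text{ accepted}]\;\|\Pi W_{\tau,\gamma}\psi_0\|^2 ,$$
where the expectation is over the instances, $R$, and independent uniform $\theta_1,\dots,\theta_L$.

This describes an interactive prover. At time $\tau_j$ it measures the address $x_j$ and receives a fresh challenge $\theta_j$. It then applies the contraction $H_j/2$ by a two-outcome measurement, and aborts if that fails. It produces an accepted chain and passes $\Pi$ with probability $4^{-L}\omega_\tau$.

**Proposition 3.3.** *Let $\Pi$ be a fixed projector, diagonal in the computational basis. Suppose that, with probability $p$, a unitary algorithm with $q^{O(1)}$ queries passes $\Pi$ and outputs a valid ticket of level $L$. Then*
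$$\sqrt p\le q^{O(L)}\max_\tau\sqrt{\omega_\tau}+\text{negligible}.$$

Both statements are proved in Appendix A. Unlike in [16], the algorithm need not output the chain, and may have no room to hold it. It is essential that the additive error is not multiplied by $q^{O(L)}$, since the last ticket can always be guessed with probability $1/N$.

## 4 The separations

### 4.1 Classical links

**Theorem 4.1.** *There are a constant $c>0$ and a polynomial $k(\lambda)$ such that, for all large $\lambda$ and $k\le K\le2^{c\lambda}$, some promise problem on classical oracles with $k$-bit queries has the following properties.*

1. *A $(K,k)$-network solves it with bounded error in time $K\,\mathrm{poly}(\lambda)$.*
2. *Every adaptive QuNet with at most $cK\lambda$ qubits that solves it with bounded error makes more than $2^{c\lambda}$ queries.*

**The stack problem.** There are $K$ instances, and $L=2K$. The algorithm first commits to $K$ public keys, and then signs with them in reverse order.

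A record of level $j\le K$ holds a public key for instance $j$. Requests for these records, and for those of level $2K+1$, need only their first ticket.

In a request of level $K+i$, with $1\le i\le K$, one record $y$ is *opened*. For $i=1$ there is one ticket and $y$ is its record. For $i>1$, $y$ is the record of the second ticket. The request is admissible if:

* $y$ has level $K+1-i$;
* the pointer of the target is the link of $y$;
* the target holds a signature on its own link, valid under the public key of $y$ in instance $K+1-i$.

In the network, device $j$ runs Gen in instance $j$, reports the public key and keeps the secret key. Later it receives one message and signs it. The controller stores the tickets and makes all requests classically. This proves item 1.

For item 2 we use a direct product theorem. It is proved in Appendix B by the method of Lee and Roland [18].

**Lemma 4.2.** *An algorithm with $q^{O(1)}$ queries to $n\ge1$ instances outputs a forgery for each of them with probability $2^{-\Omega(\lambda n)}$.*

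*Proof of Theorem 4.1, item 2.* Consider a chain of length $L$ in a good database. By injectivity and induction on $i$, the record opened for $x_{K+i}$ is $x_{K+1-i}$. So in every accepted chain, $x_{K+i}$ holds a valid signature on $\theta_{K+i-1}$ under the public key of $x_{K+1-i}$.

A winning request contains a valid ticket of level $L$. Apply Proposition 3.3, with $\Pi=I$, to the unitary version of the QuNet, and fix $\tau$. The registers that hold the controller's outcomes are used only as controls, so the prover may measure them as soon as they are written.

Stop the prover just after it measures $x_K$, before it receives $\theta_K$. Its state consists of classical data $h$, which include $R$ and all $K$ public keys, and of $m'=cK\lambda+O(k)$ qubits. Note that $2^{m'}\le q^{2K}$.

We now replace these qubits by the maximally mixed state, as in [19, 20]. Let $g$ be the probability, given $h$ and the instances, that the prover then completes an accepted chain. Set $g=0$ if it has already aborted. Every density matrix is at most the identity, so
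$$4^{-L}\omega_\tau\le2^{m'}\,\mathbb Eg\le q^{2K}(\mathbb Eg^2)^{1/2}.$$

Run the first part of the prover once, with a function $R$ of our own choosing, sampled uniformly. Run the second part twice, each time on a new maximally mixed state and with new challenges. This takes $q^{O(1)}$ signature queries, and both chains are accepted with probability $\mathbb Eg^2$. When they are, we have a forgery for every key whose two challenges differ.

More than $K/2$ of these pairs of challenges agree with probability at most $2^KN^{-K/2}$. Applying Lemma 4.2 to each set of $\lceil K/2\rceil$ instances, we get
$$\mathbb Eg^2\le2^KN^{-K/2}+2^K\,2^{-\Omega(\lambda K)}=2^{-\Omega(\lambda K)}.$$
Hence $q^{O(L)}\sqrt{\omega_\tau}\le\big(q^{O(1)}2^{-\Omega(\lambda)}\big)^K$, and the QuNet wins with negligible probability. ∎

### 4.2 Partial measurements

**Theorem 4.3.** *There are a constant $c>0$ and a polynomial $k(\lambda)$ such that, for all large $\lambda$ and $k\le K\le2^{c\lambda}$, some promise problem on classical oracles with $k$-bit queries has the following properties.*

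1. *An adaptive QuNet with $k$ qubits solves it with bounded error in time $K\,\mathrm{poly}(\lambda)$.*
2. *Every non-adaptive QuNet with at most $cK\lambda$ qubits that solves it with bounded error makes more than $2^{c\lambda}$ queries.*

**The relay problem.** Here $L=4K$. There is a root instance $O_*$. Every string $C$ of the length of a public key names a *thread*, which has its own instances $O_{C,\theta}$ for $\theta\in\{0,1\}^\lambda$. A *key label* is the name of an instance together with a public key.

A record of level $j$ holds a thread $C$, three key labels $\kappa_{j-2},\kappa_{j-1},\kappa_j$, and a signature. Pointers and second tickets are not used. Each thread has one admissible record of level 1, with $\kappa_1=(*,C)$ and the remaining fields zero. A request of level $j>1$ is admissible if:

* $C$, $\kappa_{j-2}$ and $\kappa_{j-1}$ agree with the record of its ticket;
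* $\kappa_j$ names the instance $O_{C,\theta}$, where $\theta$ is the link of the target;
* for $j\ge3$, the target holds a signature on $\theta$ that is valid under $\kappa_{j-2}$.

The honest algorithm holds two secret keys at a time. At each level it signs with the older one, resets those qubits, and generates a new key in them. This proves item 1.

The lower bound rests on two lemmas. The first says that a thread cannot branch.

**Lemma 4.4.** *An algorithm with $q^{O(1)}$ queries outputs two winning requests with the same thread and different tickets with negligible probability.*

*Proof.* By Lemma 3.2, it suffices to bound the probability that both requests are admissible and both tickets lie in a good database. Follow their chains $x_1,\dots,x_L$ and $x'_1,\dots,x'_L$, and let $x_{L+1},x'_{L+1}$ be the targets. Since $x_1=x_1'$ and $x_L\ne x'_L$, there is $j<L$ with $x_j=x_j'$ and $x_{j+1}\ne x'_{j+1}$. By injectivity, $\theta_{j+1}\ne\theta'_{j+1}$. The records $x_{j+2}$ and $x'_{j+2}$ hold signatures on these two tags under the same key $\kappa_j$. So the simulator obtains a forgery in some instance, which has negligible probability. ∎

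The *block* of thread $C$ consists of the instances $O_{C,\theta}$ and the values of $R$ on the records of that thread. The second lemma says that a unitary algorithm cannot reach the end of a thread and clean up after itself, however large its workspace is. It is proved in Appendix C.

**Lemma 4.5.** *Fix a thread $C$ and everything outside its block. Let $\Pi$ be a fixed diagonal projector of rank at most $q^{2K}$. A unitary algorithm with $q^{O(1)}$ queries and any fixed initial state passes $\Pi$ and outputs a valid level-$L$ ticket of thread $C$ with negligible probability.*

To combine the two, we look at the run in which the winning thread first becomes likely. Before that run, the controller knows almost nothing about the block of this thread. After it, the final ticket is predictable, so all later runs can be uncomputed.

*Proof of Theorem 4.3, item 2.* Pad the QuNet to $q$ runs of $q$ queries each, on $m\le cK\lambda+k$ qubits. Let $p$ be the probability that it outputs a winning request.

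Fix the oracle. For a sequence $s$ of outcomes, let $a_s$ be its amplitude, and let $\alpha_{z|s}$ be the amplitude of outcome $z$ in the next run. Let $P(C,v|s)$ be the probability that the QuNet, continued from $s$, outputs a winning request with thread $C$ and ticket $v$. Put $P(C|s)=\sum_vP(C,v|s)$.

Let $0<\eta<1$. Call $(s,z,C)$ *critical* if $P(C|sz)\ge\eta$, and either $s$ is empty or $P(C|s)<\eta$. Every execution that wins in thread $C$ passes through a critical triple with that thread. So, with $s$ ranging over the sequences of some fixed length,
$$\frac pq\le\mathbb E\sum_{(s,z,C)\text{ critical}}|a_s|^2|\alpha_{z|s}|^2P(C|sz).\tag{1}$$

*Step 1: the ticket is predictable.* Call a critical triple *spread* if $\sum_vP(C,v|sz)^2<\frac12P(C|sz)^2$. For such a triple,
$$P(C|sz)\le\frac2\eta\sum_{v\ne v'}P(C,v|sz)P(C,v'|sz).$$
Apply Lemma 4.4 to the algorithm that runs the QuNet up to $sz$ and then continues it twice independently. It shows that spread triples contribute at most $2\nu_1/\eta$ to (1), with $\nu_1$ negligible.

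Let $g_{s,C}$ be the sum of $|\alpha_{z|s}|^2P(C|sz)$ over those $z$ for which the triple is critical and not spread. If $s$ is not empty, then $g_{s,C}\le\eta$. In all cases,
$$g_{s,C}\le\frac2\eta h_{s,C},\qquad\text{where}\quad h_{s,C}=\sum_{z,v}|\alpha_{z|s}|^2P(C,v|sz)^2 .$$

*Step 2: the block can be resampled.* Condition on the root instance. Let $\mathcal O^C$ be the oracle with the block of $C$ resampled. It has the same distribution as $\mathcal O$. Writing $a=(a_s)_s$, the rest of (1) is therefore
$$\sum_{s,C}\mathbb E\,|a_s(\mathcal O^C)|^2g_{s,C}(\mathcal O^C)\le2\eta\sum_C\mathbb E\|a(\mathcal O^C)-a(\mathcal O)\|^2+\frac4\eta\,\mathbb E\sum_s|a_s(\mathcal O)|^2\sum_Ch_{s,C}(\mathcal O^C).\tag{2}$$
This also holds when $s$ is empty, because $a$ is then constant. By Lemma 2.2(a), the first term is at most $4\eta q^2$.

*Step 3: the later runs can be uncomputed.* For fixed $s$, consider the following unitary algorithm. It performs the next run on an $m$-qubit register, without measuring. It performs all later runs coherently on a workspace, and copies the ticket of the output to a new register. It then undoes the later runs.

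The amplitude of outcome $z$, ticket $v$ and an all-zero workspace is $\alpha_{z|s}$ times the probability that the continuation from $sz$ outputs ticket $v$. So with probability at least $h_{s,C}$, the algorithm ends with a zero workspace and a valid level-$L$ ticket of thread $C$.

The projector onto the zero workspace has rank at most $2^{m+k}\le q^{2K}$. By Lemmas 4.5 and 2.2(b), for every fixed $\mathcal O$ and $s$ we have $\sum_C\mathbb E\,h_{s,C}(\mathcal O^C)\le\nu_2$, with $\nu_2$ negligible. The second term of (2) is thus at most $4\nu_2/\eta$.

Altogether $p/q\le4\eta q^2+(2\nu_1+4\nu_2)/\eta$. The bounds $\nu_1,\nu_2$ do not depend on $\eta$. Taking $\eta=\sqrt{\nu_1+\nu_2}$ shows that $p$ is negligible. ∎

## 5 Discussion

**Optimality.** One adaptive device with $Kk$ qubits simulates the network of Theorem 4.1. Deferring all measurements turns the algorithm of Theorem 4.3 into a single run on $K\,\mathrm{poly}(\lambda)$ qubits. Since $K$ may be exponential in $\lambda$, these trivial simulations are nearly the best possible among those that relativize. Saving more than a factor $\mathrm{poly}(\lambda)$ in qubits raises the number of queries above $2^{c\lambda}$.

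**What the qubits are needed for.** In the stack problem, entanglement never extends beyond $k$ qubits. The resource is the ability to keep many small states coherent while classical information is exchanged. A bound on the size of entangled clusters therefore does not bound the number of qubits that a hybrid computation needs.

**Limitations.** The problems are artificial, and the query bounds are exponential in $\lambda=k^{\Omega(1)}$ rather than in $k$. The use of an oracle or an assumption is hard to avoid, because separating the polynomial-time versions of these models would separate quantum from classical polynomial time. It remains open whether the separations hold relative to a random oracle, under standard cryptographic assumptions, or for problems of independent interest.

## Appendix A. Proofs of Lemma 3.2 and Proposition 3.3

We fix the signature instances. The bounds below survive averaging over them, by the triangle inequality in $L^2$.

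### A.1 The compressed oracle

We regard the state of the algorithm as a vector-valued function of $R$, with squared norm $\mathbb E_R\|\psi(R)\|^2$. Following [14], we embed a function $\phi$ of one tag isometrically as
$$(\mathbb E\phi)\,|\bot\rangle+N^{-1/2}\sum_u\big(\phi(u)-\mathbb E\phi\big)|u\rangle .$$
With one such *cell* for each record, the basis states are databases, and $\bot$ marks an empty cell.

Let $|\hat w\rangle=N^{-1/2}\sum_u(-1)^{w\cdot u}|u\rangle$ and $Z_w=\sum_u(-1)^{w\cdot u}|u\rangle\langle u|$. If the answer register is in the Fourier state $w$, a query at $x$ multiplies by $(-1)^{w\cdot R(x)}$. This extends to a unitary $c_w$ on cell $x$. We have $c_0=I$ and, for $w\ne0$,
$$c_w=Z_w+|\hat w\rangle\langle\bot|+|\bot\rangle\langle\hat w|-|\hat w\rangle\langle\hat0|-|\hat0\rangle\langle\hat w|+|\hat0\rangle\langle\hat0| .$$
Hence, for every tag $\theta$ and every projector $J$ onto a set of $r$ tags,
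$$\|\langle\theta|(c_w-Z_w)\|\le5/\sqrt N,\qquad\|[J,c_w]\|\le10\sqrt{r/N}.\tag{3}$$
Let $Q=q^{O(1)}$ be the number of queries to $R$. All databases that occur have at most $Q$ entries, and operator norms below are taken on their span.

### A.2 Proof of Lemma 3.2

The simulator maintains the cells and finally measures them. The test $R(y)=\theta$ is the projector onto $|\theta\rangle+N^{-1/2}(|\bot\rangle-|\hat0\rangle)$ in cell $y$. It is within $O(N^{-1/2})$ of the test $D(y)=\theta$. Up to this error, the issuer applies $c_w$ to the target cell $x$ if the request is admissible and its tickets are in the database, and otherwise does nothing.

Consider the first case, and fix the contents $D'$ of all cells other than $x$. Suppose $u$ is not a tag, link or pointer occurring in $D'$, which excludes at most $3Q$ values. Adding $(x,u)$ creates no collision and justifies no other entry, and $x$ itself is justified by the request. So $D'\cup\{(x,u)\}$ is good exactly when $D'$ is.

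By (3), the issuer commutes with the projector onto good databases up to $O(\sqrt{Q/N})$. The empty database is good, so the rest of the final state has norm $O(Q\sqrt{Q/N})$. Replacing the final validity tests by membership in $D$ adds $O(N^{-1/2})$. ∎

### A.3 Proof of Proposition 3.3

We move the chain out of the database one ticket at a time. Take the direct sum of copies of the state space, one for each chain $\gamma$ of length at most $L$. The true states $\psi_t$ lie in the copy of the empty chain. Define three operators.

* The unitary $U$ acts on copy $\gamma$ as a query in which each $x_i\in\gamma$ is answered by $\theta_i$, without touching cell $x_i$.
* The operator $e$ maps copy $\gamma$ to all its one-step extensions $(\gamma,x,\theta)$, with component $|\bot\rangle\langle\theta|$ on cell $x$.
* The projector $u$ keeps the databases in which the last tag of $\gamma$ does not occur. It is the identity if $\gamma$ is empty.

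Put $f=ue$ and $\Lambda=eU-Ue$. Clearly $\|e\|\le\sqrt Q$.

The operator $(f^n)^\dagger f^n$ is diagonal. It counts the $n$-step extensions of $\gamma$ inside the database that pass all the tests $u$. Those tests make each link identify the previous ticket, so such an extension is determined by its last ticket. Hence $\|f^n\|\le\sqrt Q$ for all $n$, and
$$\|(I-f)^{-1}\|=\Big\|\sum_{n\le L}f^n\Big\|\le(L+1)\sqrt Q .$$
Every chain in an injective database passes the tests $u$. So Lemma 3.2 gives
$$\sqrt p\le\Big(\sum_{\gamma\text{ accepted}}\|\Pi(f^L\psi_Q)_\gamma\|^2\Big)^{1/2}+\text{negligible}.\tag{4}$$

The component of $\Lambda$ from $\gamma$ to $(\gamma,x,\theta)$ is $P_x$ times $|\bot\rangle\langle\theta|(c_w-Z_w)$ on cell $x$. It has norm at most $5/\sqrt N$ and leaves the other cells unchanged. Fix those cells. At most $Q$ values of $\theta$ occur in them as tags, and the numbers of their entries with link $\theta$ sum over $\theta$ to at most $Q$. Therefore
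$$\|(I-u)\Lambda\|\le5\sqrt{Q/N},\qquad\|e\Lambda\|\le5\sqrt{Q/N}.$$
Also $\|[u,U]\|\le10/\sqrt N$ by (3). It follows that
$$(I-f)(U+\Lambda)-U(I-f)=(I-u)\Lambda-ue\Lambda-[u,U]e\tag{5}$$
has norm at most $20\sqrt{Q/N}$.

Let $V_t$ be the operation of the algorithm after query $t$, which commutes with $f$. Define $\chi_0=\psi_0$, $\chi_t=V_t(U+\Lambda)\chi_{t-1}$ and $v_t=(I-f)\chi_t$. Then $v_0=\psi_0$, and (5) gives
$$\|v_t-V_tUv_{t-1}\|\le\delta\|v_{t-1}\|,\qquad\delta=20(L+1)Q/\sqrt N .$$
So $\|v_Q-\psi_Q\|\le(1+\delta)^Q-1$ is negligible. Applying $(I-f)^{-1}$, we may replace $f^L\psi_Q$ by $\chi_Q$ in (4), at negligible cost.

The length-$L$ part of $\chi_Q$ is a sum over the at most $Q^L$ choices of times $\tau_1<\dots<\tau_L$ at which $\Lambda$ acts. Both $U$ and $\Lambda$ map embedded functions of $R$ to embedded functions of $R$. On these, the $(x,\theta)$ component of $e$ is $\psi\mapsto N^{-1/2}(\psi|_{R(x)=\theta}-\mathbb E_{R(x)}\psi)$, so that of $\Lambda$ is
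$$\psi\mapsto N^{-1/2}\,\mathbb E_{R(x)}\big[P_x(S_\theta-S_{R(x)})\psi\big].$$
No later factor depends on $R(x)$. Thus the term for $\tau$ has $\gamma$-component
$$N^{-L/2}\,\mathbb E_{R(x_1),\dots,R(x_L)}\,W_{\tau,\gamma}\psi_0 .$$
By Jensen's inequality, its contribution to the square root in (4) is at most $\sqrt{\omega_\tau}$. Summing over $\tau$ completes the proof. ∎

## Appendix B. A direct product theorem

**Lemma B.1.** *Consider any search problem on a finite distribution of oracles. Suppose that no $T$-query algorithm succeeds with probability above $\varepsilon$, where $0<\varepsilon<1/16$. Then an algorithm with $Q$ queries solves $n$ independent copies with probability at most*
$$(25\sqrt\varepsilon)^n\Big(1+\frac1{\varepsilon T}\Big)^Q .$$

For forgeries, Theorem 2.1 allows $T=\lceil2^{\alpha\lambda}\rceil$ and $\varepsilon=T^{-1/2}$, for some absolute $\alpha>0$. For small $c$ we have $q^{O(1)}\le\sqrt T$, and Lemma 4.2 follows.

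*Proof.* Purify the choice of oracle, and let $\rho_{\rm in}$ be the initial pure state of the purifying register. A query with address and Fourier label $z$ acts on this register as a diagonal sign matrix $O_z$. Let $V_y$ project onto the oracles for which the answer $y$ is correct. Let $\mathcal G$ be the set of mixtures of states that each lie in the range of some $V_y$. We may assume that $\mathcal G$ is not empty.

Put $\delta=1/(\sqrt\varepsilon\,T)$. For $\rho\in\mathcal G$ and matrices $X_z\succeq0$, write $X=\sum_zX_z$ and
$$E=\rho-\rho_{\rm in}-\sum_z(O_zX_zO_z-X_z).$$
Let $E_+$ and $E_-$ be the positive and negative parts of $E$. We claim that
$$\operatorname{Tr}E_++\delta\operatorname{Tr}X\ge1-4\sqrt\varepsilon .\tag{6}$$

Suppose not. As in [21], consider
$$\rho_t=\Big(1-\frac tT\Big)(\rho_{\rm in}+E_+)+\frac tT(\rho+E_-)+\frac XT .$$
We have $\rho_t\succeq X/T$ and $\rho_{t+1}-\rho_t=\sum_z(O_zX_zO_z-X_z)/T$. A unitary on the algorithm's side can split a purification of $\rho_t$ into an idle branch and branches that query $z$ with reduced state $X_z/T$. One query then gives a purification of $\rho_{t+1}$. Since $\rho_T\succeq\rho$, a last unitary produces a correct answer on a component of norm at least 1.

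As a purification of $\rho_0$, take the true initial vector plus a vector of squared norm $\operatorname{Tr}E_++\operatorname{Tr}X/T\le1-3\sqrt\varepsilon$. Without this second vector, the success amplitude is still at least $1-\sqrt{1-3\sqrt\varepsilon}>\sqrt\varepsilon$. This contradicts the hypothesis and proves (6).

Now $\operatorname{Tr}E_+=\max_{0\preceq M\preceq I}\operatorname{Tr}ME$. By the minimax theorem, a single such $M$ satisfies $\operatorname{Tr}ME+\delta\operatorname{Tr}X\ge1-4\sqrt\varepsilon$ for all $\rho$ and $X_z$. Scaling up one $X_z$ gives the first of the following inequalities, and setting $X=0$ gives the other two:
$$O_zMO_z\preceq M+\delta I,\qquad\operatorname{Tr}M\rho_{\rm in}\le4\sqrt\varepsilon,\qquad V_y(I-M)V_y\preceq4\sqrt\varepsilon\,I .$$

Let $\Gamma=I+(\varepsilon^{-1/2}-1)M$. Then $\operatorname{Tr}\Gamma\rho_{\rm in}\le5$ and $O_z\Gamma O_z\preceq(1+\frac1{\varepsilon T})\Gamma$. By convexity, $\Gamma^{-1}\preceq I-M+\sqrt\varepsilon M$. So $\|\Gamma^{-1/2}V_y\|^2\le5\sqrt\varepsilon$, which means $V_y\preceq5\sqrt\varepsilon\,\Gamma$.

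For $n$ copies, the expectation of $\Gamma^{\otimes n}$ starts at no more than $5^n$. Each query multiplies it by at most $1+\frac1{\varepsilon T}$. The probability that all answers are correct is at most $(5\sqrt\varepsilon)^n$ times its final value. ∎

## Appendix C. Proof of Lemma 4.5

Apply Proposition 3.3 to the records of thread $C$, including in $\Pi$ the condition that the scratch qubits are zero. It suffices to show, for each $\tau$, that
$$\omega_\tau\le q^{O(K)}\beta^K\quad\text{for some negligible }\beta.\tag{7}$$
The idea is that every key makes the prover's state more mixed, until it has almost no weight on the range of $\Pi$.

### C.1 Forgetting the measured addresses

The prover remembers each $x_j$ in order to answer later queries. We first remove this memory. Expand all the sums $U_R+\sum_jH_j$ in $W_{\tau,\gamma}$. Group the terms by the last time $\tau'_j\ge\tau_j$ at which each $H_j$ occurs. This writes $W_{\tau,\gamma}$ as a sum of at most $Q^L$ products $W'$, indexed by $\tau'$.

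In $W'$, queries $\tau_j$ and $\tau'_j$ are $H_j$. Every other query $t$ is the unitary $U_R+\sum_{j:\tau_j<t<\tau'_j}H_j$. At the cost of a factor $Q^{2L}$, we fix $\tau'$ and replace $W_{\tau,\gamma}$ by $W'$.

We also enlarge the sum over records. Apart from the levels, we keep only the following condition for each $j\in\{2,6,\dots,L-2\}$:

> $(*_j)$ The newest public key of $x_j$ is the oldest public key of $x_{j+2}$. Under this key, the signature in $x_{j+2}$ is valid for the message $\theta_{j+1}$ in the instance $O_{C,\theta_{j-1}}$.

Let $Z_{\rm fin}$ be the sum of $W'\psi_0\psi_0^\dagger W'^\dagger$ over these sequences of records, with each factor $H_j$ at a time $\tau_j$ or $\tau'_j$ halved. It is produced by the following process.

* At time $\tau_j$, project onto addresses of level $j$, copy the address to a blank register, and dephase that register. It controls $H_j/2$ and the queries up to time $\tau'_j$.
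* At time $\tau'_j$, project onto agreement between that register and the address, and use the address to clear it.
* For $j\in\{2,6,\dots,L-2\}$, also copy the newest public key to a *key register* at time $\tau_j$. At time $\tau_{j+2}$, project onto $(*_j)$, and use the address to clear the key register.

All added registers end blank. Each step is a dephasing or has the form $Z\mapsto AZA^\dagger$ with $\|A\|\le1$. So no step increases the Hilbert–Schmidt norm $\|\cdot\|_2$. Moreover,
$$\mathbb E\operatorname{Tr}\Pi Z_{\rm fin}\le(\operatorname{rank}\Pi)^{1/2}\big(\mathbb E\|Z_{\rm fin}\|_2^2\big)^{1/2}.$$

For each of the $K$ chosen values of $j$, consider the *window* from just before query $\tau_{j-1}$ to just after query $\tau_{j+2}$. These windows are disjoint. We show that each multiplies $(\mathbb E\|Z\|_2^2)^{1/2}$ by a negligible factor $\beta$. The halving costs at most $16^L$, so this proves (7).

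### C.2 One window

Let $Z$ be the state before the window, and put $O=O_{C,\theta_{j-1}}$. The matrix $Z$ does not depend on $\theta_{j-1}$ or on later challenges. It is a sum of functions that each depend on at most $d=q^{O(1)}$ instances. Since $\theta_{j-1}$ is uniform, Lemma 2.2(a) shows that $Z_0=\mathbb E_OZ$ satisfies
$$\mathbb E\|Z-Z_0\|_2^2\le\frac dN\,\mathbb E\|Z\|_2^2,\qquad\mathbb E\|Z_0\|_2^2\le\mathbb E\|Z\|_2^2 .\tag{8}$$

Fix everything except $O$ and $\mu=\theta_{j+1}$. Then $Z_0$ is a fixed positive semidefinite matrix.

The dephasing at time $\tau_j$ also dephases the key register, and we record this as a separate step. We write all other dephasings as averages of conjugations by diagonal sign matrices. By convexity, it suffices to treat each choice of signs. The window then maps $Z_0$ to $B_\mu YB_\mu^\dagger$, where
$$Y=\sum_{pk}Y_{pk},\qquad Y_{pk}=P_{pk}AZ_0A^\dagger P_{pk}.$$
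Here $P_{pk}$ projects the key register onto $pk$, the operators $A$ and $B_\mu$ are contractions, and $A$ does not depend on $\mu$. Each can be implemented with $q^{O(1)}$ queries to $O$ by a procedure that may abort.

Put $F_\mu=B_\mu^\dagger B_\mu$ and $F=\mathbb E_\mu F_\mu$. Since $0\preceq F_\mu\preceq I$,
$$\mathbb E_\mu\|B_\mu YB_\mu^\dagger\|_2^2=\mathbb E_\mu\operatorname{Tr}F_\mu YF_\mu Y\le\sum_{pk}\operatorname{Tr}FY_{pk}^2\le\sqrt\Sigma\;\|Z_0\|_2,\tag{9}$$
where
$$\Sigma=\sum_{pk}\operatorname{Tr}FY_{pk}FY_{pk}=\mathbb E_{\mu,\mu'}\sum_{pk}\|B_\mu Y_{pk}B_{\mu'}^\dagger\|_2^2 .$$
The last step of (9) is the Cauchy–Schwarz inequality for the matrices $Y_{pk}^{1/2}FY_{pk}^{1/2}$ and $Y_{pk}$.

We bound $\Sigma$ by constructing a forger. It prepares the bipartite state whose amplitudes are the entries of $Z_0/\|Z_0\|_2$. This needs no queries, because $Z_0$ does not depend on $O$. On the first half it applies $A$, measures the key register, and applies $B_\mu$. On the second half it does the same with the complex conjugate operations and an independent $\mu'$. Queries are real matrices, so conjugation leaves them unchanged.

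With probability $\Sigma/\|Z_0\|_2^2$, nothing aborts and both halves give the same public key. The two address registers then hold valid signatures on $\mu$ and $\mu'$ under that key. This is a forgery unless $\mu=\mu'$. By Theorem 2.1, $\mathbb E_O\Sigma\le\nu\|Z_0\|_2^2$ with $\nu$ negligible.

By (9), the window maps $Z_0$ to a matrix of expected squared norm at most $\sqrt\nu\,\|Z_0\|_2^2$. It does not increase the norm of $Z-Z_0$. With (8), we obtain the factor $\beta=\nu^{1/4}+\sqrt{d/N}$, which is negligible. ∎
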